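# Mergeable Summaries for Statistical Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimators computed by merging: summaries of disjoint parts of a data set are combined two at a time, along an arbitrary tree, and nothing is ever sent back. Parameter averaging is the standard example. With $N$ samples, it generally matches the pooled estimator only under smoothness conditions, and only up to about $\sqrt N$ machines. We give a merge rule with neither restriction, whose summaries have size polylogarithmic in $N$. On every tree, even with one sample per machine, its output minimizes the pooled empirical risk to within an arbitrarily small multiple of $1/N$. It is therefore asymptotically equivalent to the pooled $M$-estimator. The result covers nonsmooth convex losses, smooth nonconvex losses and clustered data. For smooth, strongly convex losses we give a dimension-free version that retains a number of observations nearly linear in the condition number, and we show that this dependence is necessary. Finally, we prove that no commutative and associative merge rule of polylogarithmic size can achieve these guarantees, even in one dimension. Within that class, the error terms $n^{-2}$ and $n^{-3}$ of Zhang, Duchi and Wainwright, for $n$ samples per machine, are optimal up to logarithmic factors.

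## 1 Introduction

A sample mean is easy to compute on a large distributed system. Each part of the data is reduced to a count and a sum, and two such summaries combine into one of the same size. It does not matter how many machines there are, how they are connected, or in which order they report. Most statistical estimators, however, are minimizers of an empirical risk. This paper asks whether they can be computed in the same way without losing statistical efficiency.

The simplest attempt splits $N=mn$ samples among $m$ machines and averages the local minimizers. Zhang, Duchi and Wainwright (2013) showed that this method, called AVGM, has mean-squared error $O(N^{-1}+n^{-2})$ when the losses have Lipschitz Hessians. Their subsampled correction, SAVGM, attains $O(N^{-1}+n^{-3})$ with one more derivative. The two methods thus tolerate about $N^{1/2}$ and $N^{2/3}$ machines. They also exhibited a loss with a discontinuous second derivative for which averaging has the error of a single machine. The limits of averaging were studied further by Shamir et al. (2014), Rosenblatt and Nadler (2016) and, for quantile regression, Volgushev et al. (2019).

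Other methods avoid some of these limits by giving up part of what makes averaging convenient. Surrogate-loss methods broadcast a pilot estimate back to the machines (Jordan et al., 2019; Chen et al., 2019). Averaged stochastic gradient descent is efficient but processes the data in sequence (Polyak and Juditsky, 1992). Some one-round methods use data held by the server (Izbicki and Shelton, 2019; Tepavčević et al., 2026). Salehkaleybar et al. (2021) let the server collect $m$ messages of $B$ bits and obtain error $n^{-1/2}(mB)^{-1/d}+N^{-1/2}$ in dimension $d$, up to logarithms. This is optimal in their model, where a single observation is an arbitrary smooth convex function and need not have a short description. The tree aggregation of Kamp et al. (2017) pays in sample size. Coresets can be merged along any tree (Har-Peled and Mazumdar, 2004; Agarwal et al., 2013), but their size is polynomial in the inverse accuracy, and the accuracy needed here is $1/N$. We know of no earlier general method that has pooled efficiency and small summaries on every tree.

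We make three contributions. The first and main one is a method of this kind, which we call *resample-and-merge* (RSM). It keeps an unbiased estimate of the empirical risk, with noise that vanishes to first order at the current minimizer. Theorem 1 shows that $O(\log^4N)$ weighted observations suffice to minimize the pooled risk to within any fixed multiple of $1/N$. The constant is polynomial in the dimension and a condition number. The bound holds at every node, including the server, and does not involve the number of machines. For convex losses, the result needs essentially only the classical conditions for asymptotic normality of the pooled estimator.

Second, for smooth and strongly convex losses with condition number $\kappa$, a simpler rule that retains $O(\kappa\log^2N)$ observations works in any dimension (Theorem 2). A lower bound shows that linear growth in $\kappa$ is necessary, up to logarithms.

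Third, we identify what limits averaging. Theorem 3 shows that the terms $n^{-2}$ and $n^{-3}$ are unavoidable for every small summary whose merge operation is commutative and associative, whatever the machines compute locally. On the same problems, RSM attains error $O(1/N)$ with polylogarithmically many bits.

Several ingredients are borrowed. The binary bookkeeping is due to Bentley and Saxe (1980), and random halving appears in Agarwal et al. (2013). The linear correction is the control variate of Johnson and Zhang (2013), also used by Shamir et al. (2014). Our sampling rule is a multiscale form of sensitivity sampling (Langberg and Schulman, 2010), and coresets valid near an iterate appear in Huang et al. (2021). For quantiles, keeping only the observations near the current fit goes back to Munro and Paterson (1980) and Portnoy and Koenker (1997). The new point is that each block of data can localize at its own minimizer, with no shared pilot, while the errors stay negligible through any sequence of merges.

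## 2 Background and problem set-up

We first describe the estimation problem, and then the model of computation and the algorithm.

### 2.1 Empirical risk minimization

Let $X_1,\dots,X_N$ each have law $P$, and let $f(\theta;x)$ be an integrable loss. The population and empirical risks are
$$F_0(\theta)=\mathbb E f(\theta;X),\qquad F_N(\theta)=\frac1N\sum_{i=1}^Nf(\theta;X_i).$$
Let $\theta^*$ and $\hat\theta_N$ minimize them over $\Theta\subset\mathbb R^d$.

The observations are independent, except that Theorem 1 allows them to form independent groups of size at most $q$, with arbitrary dependence inside a group. The case $q=1$ is i.i.d. sampling. The case $q=n$ covers machines that each draw their own distribution from a common population.

**Assumption A (Parameters and losses).** *The set $\Theta$ is compact and convex, with diameter $D$. On an open convex set $U\supset\Theta$, each $f(\cdot;x)$ is $G(x)$-Lipschitz, and $\mathbb E\,G(X)^2\le G^2$.*

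**Assumption B (Quadratic growth).** *There is $\lambda>0$ such that $F_0(\theta)-F_0(\theta^*)\ge\frac\lambda2\|\theta-\theta^*\|^2$ for all $\theta\in\Theta$.*

The losses need not be convex or differentiable, and $\theta^*$ may lie on the boundary. The two assumptions give $\|\theta-\theta^*\|\le2G/\lambda$ on $\Theta$, so $D\le4G/\lambda$.

### 2.2 Merging methods

A *merging scheme* specifies the summary of one observation, a randomized rule that combines two summaries into one, and a rule that extracts an estimate $\hat\theta$. It runs on a *merge tree*, a binary tree with one observation at each leaf. The tree does not depend on the data and is not known to the scheme.

A machine corresponds to a subtree. The model includes one-round protocols in which a server absorbs messages as they arrive, hierarchical aggregation, and streaming.

Our algorithm measures how far a loss is from linear on a ball. Let $\partial f$ be the Clarke subdifferential in $\theta$. It is the gradient for continuously differentiable losses and the usual subdifferential for convex ones. Fix a selection $g(a;x)\in\partial f(a;x)$. For $a\in\Theta$, define the *oscillation*
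$$\omega(x;a,r)=\operatorname{diam}\bigcup_{\theta\in\Theta\cap B(a,r)}\partial f(\theta;x).$$
It is at most $2G(x)$ and is monotone in the set $\Theta\cap B(a,r)$. For $\theta,\theta'$ in this set, the mean value theorem (Clarke, 1983, Theorem 2.3.7) gives
$$|f(\theta;x)-f(\theta';x)-\langle g(a;x),\theta-\theta'\rangle|\le\omega(x;a,r)\,\|\theta-\theta'\|.\tag{1}$$

A *block* consists of a count $n$ that is a power of two, a vector $b$, and weighted observations $(w_j,x_j)$. It represents the function
$$\Phi(\theta)=\langle b,\theta\rangle+\sum_jw_jf(\theta;x_j).$$
A single observation is a block with $n=1$, $b=0$ and weight one. Blocks are added by adding their counts and vectors and joining their lists. A summary is a list of blocks with distinct counts.

**Resample-and-merge algorithm.** Fix a budget $k$. To merge two summaries, join their lists. While two blocks have equal counts, add them, breaking ties by a fixed rule, and *reduce* the resulting block as follows.

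1. Compute an anchor $a\in\arg\min_\Theta\Phi$.
2. With $\mathcal R_n=\{D,D/2,\dots,D/n\}$ and $0/0=0$, set
$$p_j=\min\Big\{1,\ k\sum_{r\in\mathcal R_n}\frac{w_j\,\omega(x_j;a,r)}{\sum_iw_i\,\omega(x_i;a,r)}\Big\}.\tag{2}$$
3. Independently keep each $x_j$ with probability $p_j$ and new weight $w_j'=w_j/p_j$. Discarded observations have $w_j'=0$.
4. Replace $b$ by $b+\sum_j(w_j-w_j')\,g(a;x_j)$.

The estimate $\hat\theta$ minimizes over $\Theta$ the sum $\hat\Phi$ of the functions in the final summary.

The intuition is as follows. A reduction preserves $\Phi$ in expectation, up to an additive constant, so no common bias accumulates. By step 4, its noise near $\theta^*$ depends only on how the gradients vary between $a$ and $\theta^*$. These points are about $n^{-1/2}$ apart. A block of count $n$ therefore adds gradient variance of order $n/k$. Summing over the $\log N$ counts gives $N\log N/k$, which is small next to the sampling variance, of order $N$, once $k\gg\log N$.

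**Notation.** Norms are Euclidean and $B(a,r)$ is a closed ball. For any function $\psi$ on $\Theta$, we write $\bar\psi(\theta)=\psi(\theta)-\psi(\theta^*)$. The letters $c,C$ denote positive numerical constants that may change between uses. We assume that suprema and selections are measurable.

## 3 Theoretical results

We now state our results and some consequences. The longer proofs are in the appendices.

### 3.1 Oscillation conditions

Our only further requirement is that the losses be close to linear near $\theta^*$ on average.

**Assumption C (Mean oscillation).** *There is $\Lambda\ge\lambda$ such that $\mathbb E\,\omega(X;\theta^*,r)\le\Lambda r$ for all $r>0$.*

If the gradients are $L(x)$-Lipschitz, any $\Lambda\ge\max\{\lambda,2\,\mathbb EL(X)\}$ works, whether or not the losses are convex. For convex losses, the assumption follows from a condition on the population risk alone.

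**Lemma 1.** *Suppose that Assumptions A and B hold, each $f(\cdot;x)$ is convex on $U$, $B(\theta^*,\rho)\subset U$, and*
$$F_0(\theta^*+u)+F_0(\theta^*-u)-2F_0(\theta^*)\le H\|u\|^2\quad\text{for }\|u\|\le\rho.$$
*Then Assumption C holds with $\Lambda=\max\{\lambda,\ 32dH,\ 8\sqrt d\,G/\rho\}$.*

**Example.** Lemma 1 covers quantile regression and support vector machines whenever their excess population risk lies between two positive definite quadratics near an interior minimizer. It also covers the example of Zhang et al. (2013) on which averaging fails. There the population risk is $\theta^2/2$ for $\theta>0$ and $\theta^2$ for $\theta\le0$.

### 3.2 Bounds for resampled merging

Our main theorem says that the final summary approximates the entire pooled risk, with an error that shrinks toward $\theta^*$.

**Theorem 1.** *Let Assumptions A–C hold, and let $\kappa=\Lambda/\lambda$, $N\ge2$ and $0<\varepsilon\le1/16$. Run RSM with*
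$$k\ge C\,d\,\kappa^2\varepsilon^{-2}\log N\,\log(N/\varepsilon).$$
*For every merge tree there is a function $Y$ of the data, with $\mathbb EY^2\le C\,dqG^2/(\lambda^2N)$, for which the following holds with probability at least $1-(\varepsilon/N)^2$. Every summary contains at most $6k\log_2^2(2N)$ observations, and*
$$\Big|\frac{\hat\Phi(\theta)-\hat\Phi(\theta^*)}N-\bar F_N(\theta)\Big|\le\varepsilon\lambda\big(\|\theta-\theta^*\|^2+Y^2\big)\quad\text{for all }\theta\in\Theta.\tag{3}$$
*Moreover,*
$$\mathbb E\big[F_N(\hat\theta)-F_N(\hat\theta_N)\big]\le C\varepsilon\,\frac{dqG^2}{\lambda N},\qquad \mathbb E\|\hat\theta-\theta^*\|^2\le C\,\frac{dqG^2}{\lambda^2N}.\tag{4}$$

The number of machines and the shape of the tree do not appear. Apart from the choice of $k$, the algorithm uses none of $G$, $\lambda$ and $\Lambda$.

The classical theory of $M$-estimation applies to any consistent estimator that minimizes $F_N$ to within $o_P(1/N)$. The first bound in (4) therefore transfers that theory to RSM.

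**Corollary 1.** *Let the data be i.i.d., let Assumption A hold, and let $\theta^*$ be interior to $\Theta$. Suppose that $\bar F_0(\theta^*+u)=\frac12u^\top Vu+o(\|u\|^2)$ with $V\succ0$. Suppose also that either*

*(i) the losses are convex on $U$, or*

*(ii) Assumptions B and C hold and $f(\cdot;X)$ is almost surely differentiable at $\theta^*$.*

*If $k/\log^2N\to\infty$, then along any sequence of merge trees, $\sqrt N(\hat\theta-\hat\theta_N)\to0$ in probability, and*
$$\sqrt N(\hat\theta-\theta^*)\rightsquigarrow\mathsf N\big(0,\ V^{-1}\operatorname{Cov}(\nabla f(\theta^*;X))\,V^{-1}\big).$$

*Proof.* We first reduce (i) to (ii). Assumption B follows from the expansion, convexity and boundedness of $\Theta$. Assumption C follows from Lemma 1. In each coordinate, the difference between the right and left derivatives of $f(\cdot;X)$ at $\theta^*$ is nonnegative and has mean zero. All partial derivatives thus exist almost surely, which for a convex function implies differentiability.

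Under (ii), apply Theorem 1 with $\varepsilon\to0$ slowly. Then $\hat\theta$ is consistent and minimizes $F_N$ to within $o_P(1/N)$. The same holds for $\hat\theta_N$, by Lemma 2 below. For Lipschitz losses with the stated differentiability and expansion, Theorem 5.23 of van der Vaart (1998) says that any such estimator equals
$$\theta^*-V^{-1}\frac1N\sum_i\nabla f(\theta^*;X_i)+o_P(N^{-1/2}).$$
Both claims follow. ∎

Case (i) is essentially the setting of the classical limit theorem for convex $M$-estimators (Niemiro, 1992), except that we require second moments throughout $U$. For regular likelihoods satisfying these conditions, the limiting covariance is the inverse Fisher information. By (3), the summary also reproduces log-likelihood ratios to within $o_P(1)$, uniformly on $N^{-1/2}$-neighborhoods of $\theta^*$.

### 3.3 Dimension-free bounds for smooth losses

Now let $\Theta=\mathbb R^d$, and let every loss be $\lambda$-strongly convex with an $L$-Lipschitz gradient. Ridge-penalized logistic regression with bounded covariates is an example. Here uniform sampling suffices.

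**Halving variant.** Let $k$ be a power of two. Blocks of count $n\le k$ are not reduced. A larger block is the sum of two blocks that each hold $k$ observations of weight $n/(2k)$. In place of steps 2 and 3, pair these $2k$ observations, independently keep a uniformly random member of each pair, and double its weight.

**Theorem 2.** *Let $\kappa=L/\lambda$ and $\beta=(1+\kappa/k)^{\log_2N}$. Assign any fixed data set to the leaves of any merge tree by a uniformly random permutation. Then the halving variant satisfies*
$$\mathbb E\|\hat\theta-\hat\theta_N\|^2\le(\beta-1)\frac{\hat\sigma^2}{\lambda^2N},\qquad\text{where }\hat\sigma^2=\frac1N\sum_i\|\nabla f(\hat\theta_N;x_i)\|^2.$$
*For i.i.d. data with $\sigma^2=\mathbb E\|\nabla f(\theta^*;X)\|^2$, it satisfies $\mathbb E\|\hat\theta-\theta^*\|^2\le\beta\sigma^2/(\lambda^2N)$.*

For $\varepsilon\le1$, taking $k\ge\kappa\log_2N/\varepsilon$ gives $\beta\le1+2\varepsilon$. A summary then holds $O(\kappa\varepsilon^{-1}\log^2N)$ observations and $O(\log N)$ vectors. The factor $\kappa$ cannot be removed.

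**Proposition 1.** *Let $\kappa\ge3$ be an integer and $N\ge\kappa^3$. There is a $1$-strongly convex loss with $\kappa$-Lipschitz gradient, in dimension $d=O(\log\kappa)$ and with observations in $\mathbb R^{2d+1}$, that has the following property. For every merging scheme with summaries of $B\le c\kappa/\log\kappa$ bits, there are a tree and a law $P$ with $\sigma^2\le d+1$ such that*
$$\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac{c\,\kappa}{BN\log^2\kappa}.$$

The pooled estimator has mean-squared error at most $(d+1)/N$ on these problems, so matching it requires $B=\Omega(\kappa/\log^3\kappa)$. The same problems satisfy Assumptions A and B on $\Theta=B(0,1/\kappa)$, with $\lambda=1$ and $G^2=O(d)$. Taking $N=\kappa^3$ shows that without Assumption C, summaries may need size polynomial in $N$.

### 3.4 Limits of commutative merging

An average does not depend on the order of its terms. We now show that this property is what forces its bias.

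A *$B$-bit commutative scheme* has a set of at most $2^B$ messages with a commutative and associative operation $\oplus$. Each machine applies the same randomized encoder to its entire local sample. The estimate is an arbitrary function of the $\oplus$-sum of the $m$ messages. The scheme may depend on $m$, $n$ and shared randomness.

After rounding, this class includes AVGM and SAVGM with $B=O(\log N)$. It also includes higher-order bias corrections, Hessian-weighted averages, sums of Taylor coefficients and linear sketches.

For an integer $s\ge1$, let $\Theta=[-1,3]$ and
$$f(\theta;z,t)=\tfrac12(\theta-z)^2+\tfrac1{s+1}(\theta-t)_+^{s+1}.\tag{5}$$
Let $\mathcal P$ consist of the laws under which $z\sim\mathsf N(\mu,1)$ with $\mu\in[0,2]$, and $t\in[0,1]$ is independent of $z$.

**Theorem 3.** *There is $c_s>0$ such that, for all integers $m\ge2$ and $n,B\ge1$, every $B$-bit commutative scheme for the loss (5) satisfies*
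$$\sup_{P\in\mathcal P}\mathbb E(\hat\theta-\theta^*)^2\ge\frac{c_s}{n^s\,(B\log^2m)^{2s+2}}.$$
*In contrast, a finite-precision version of RSM has mean-squared error $O_s(1/N)$ uniformly on $\mathcal P$, with summaries of $O_s(\log^5N)$ bits.*

Suppose that $B$ is polylogarithmic in $N$, and ignore logarithmic factors. For $s=1$, the second derivative of the loss jumps, and no commutative scheme improves on one machine. For $s=2$ and $s=3$, the loss meets the conditions of Zhang et al. (2013) for AVGM and SAVGM respectively, and their terms $n^{-2}$ and $n^{-3}$ are optimal among commutative schemes.

For fixed $n$, any commutative scheme that attains the pooled rate needs $N^{\Omega_s(1)}$ bits. The separation from RSM is therefore exponential.

### 3.5 Time complexity

A merge triggers $O(\log N)$ reductions. Each solves one empirical risk minimization on $O(k\log N)$ weighted observations and evaluates their oscillations. For a loss $\ell(\langle\theta,x\rangle)$ with $\ell$ convex, the oscillation is $\|x\|$ times the increase of $\ell'$ over an interval.

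On a balanced tree, the longest chain of dependent computations consists of $O(\log^2N)$ such small problems. By comparison, AVGM needs local problems of size about $\sqrt N$ to reach the pooled rate. For nonconvex losses the minimizations must be global, as they must be for $\hat\theta_N$ itself.

## 4 Discussion

Under the conditions above, an $M$-estimator can be aggregated almost as freely as a sample mean, with no first-order loss of efficiency. Limits on the number of machines and conditions on higher derivatives are necessary for small commutative summaries, but one-way communication alone does not require them.

Three questions remain. We do not know the best powers of $d$, $\kappa$ and $\log N$ in Theorem 1. Our summaries contain raw observations, and it is open whether a private merge rule can be as efficient. Finally, Theorem 3 assumes that all machines use the same encoder, and we have not treated commutative schemes that assign them different fixed roles.

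## Appendix A. Proof of Lemma 1

Fix $x$ and $g_0\in\partial f(\theta^*;x)$, and put $R(u)=f(\theta^*+u;x)-f(\theta^*;x)-\langle g_0,u\rangle\ge0$. Suppose first that $4r\sqrt d\le\rho$.

Let $g_0+e$ be a subgradient at $\theta^*+u_0$, where $\|u_0\|\le r$. Convexity gives $R(u)\ge\langle e,u-u_0\rangle$. Since $R\ge0$,
$$R(u)+R(-u)\ge|\langle e,u\rangle|-r\|e\|.$$
Take $u=4rS$ with $S$ uniform on $\{\pm1\}^d$. Khintchine's inequality gives $\mathbb E|\langle e,S\rangle|\ge\|e\|/2$, so the right side has mean at least $r\|e\|$. Hence
$$\omega(x;\theta^*,r)\le\frac2r\,\mathbb E_S\big[f(\theta^*+4rS;x)+f(\theta^*-4rS;x)-2f(\theta^*;x)\big].$$
Averaging over $x$ gives the bound $32dHr$. If instead $4r\sqrt d>\rho$, then $\mathbb E\omega\le2G\le8\sqrt d\,Gr/\rho$. ∎

## Appendix B. Proof of Theorem 1

The accuracy of a reduction depends on its anchor, and the anchor depends on all earlier reductions. We handle this by conditioning on the data and arguing inductively. The only property of the data that the induction needs is the following, proved in Appendix F.

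**Lemma 2.** *Fix a set of $n$ of the observations. Let $\Psi$ be the sum of their losses, and let $\Omega^0(r)$ be the sum of their oscillations $\omega(X_i;\theta^*,r)$. There is a function $z\ge32G/(\lambda\sqrt n)$ of these observations, with $\mathbb E[nz^2]\le A:=C\,dqG^2/\lambda^2$, such that for all $\theta\in\Theta$ and $r>0$,*
$$\bar\Psi(\theta)\ge n\lambda\big(\tfrac14\|\theta-\theta^*\|^2-z^2\big),\qquad\Omega^0(r)\le n\Lambda(3r+2z).\tag{6}$$

### B.1 Nodes and radii

The reductions form a forest of perfect binary trees, whose shape depends only on the merge tree. Call each reduction a *node*. Add a top node of count $N$ above all the others, at which the final blocks are summed without reduction. There are at most $N$ nodes. Write $u\prec v$ if $u$ lies strictly below $v$.

At node $v$, let $n_v$ be the count, $\Phi_v$ the function before reduction, $a_v$ its minimizer, and $w_j$ its weights. Put
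$$\Omega_v(r)=\sum_jw_j\,\omega(x_j;\theta^*,r).$$
Let $\Psi_v$, $\Omega_v^0$ and $z_v$ be the quantities of Lemma 2 for the observations below $v$.

With $\eta=1/\log_2N$, define radii $y_v\ge z_v$ recursively by
$$n_v^2y_v^2=n_v^2z_v^2+\eta\sum_{u\prec v}n_u^2y_u^2.\tag{7}$$
These depend only on the data. Since $D\le4G/\lambda$, we have $y_v\ge D/n_v$.

The nodes $u\prec v$ of any one count cover disjoint sets of observations, so their counts sum to at most $n_v$. This has two consequences. First,
$$\sum_{u\prec v}n_u^2\le2n_v^2.\tag{8}$$
Second, if all nodes below $v$ have count at most $2^\ell$, induction in (7) gives
$$\mathbb E[n_vy_v^2]\le A+\eta A\sum_{i=1}^{\ell}(1+\eta)^{i-1}=A(1+\eta)^\ell.$$
We take $Y$ to be the radius of the top node. Then $\mathbb EY^2\le eA/N$.

Call $v$ *good* if, for all $r>0$ and $\theta\in\Theta$,
$$\Omega_v(r)\le8n_v\Lambda(r+y_v),\tag{9}$$
$$|\bar\Phi_v(\theta)-\bar\Psi_v(\theta)|\le\varepsilon\lambda n_v\big(\|\theta-\theta^*\|^2+y_v^2\big).\tag{10}$$
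Given the data, this event is determined by the reductions strictly below $v$. At a good node, (6), (10) and $\bar\Phi_v(a_v)\le0$ give $(\frac14-\varepsilon)\|a_v-\theta^*\|^2\le(1+\varepsilon)y_v^2$. Therefore
$$\|a_v-\theta^*\|\le3y_v.\tag{11}$$

### B.2 Control of one reduction

**Lemma 3.** *Condition on the data and on the reductions preceding a good node $u$. Let $r>0$ and $M_u=80n_u\Lambda(r+y_u)$. Suppose that $|\varphi(x)|\le\omega(x;a_u,r+3y_u)$ for all $x$. Then $\xi_u[\varphi]=\sum_j(w_j'-w_j)\varphi(x_j)$ satisfies*
$$\mathbb E\,e^{t\xi_u[\varphi]}\le e^{t^2M_u^2/k}\quad\text{for }|t|\le k/M_u.$$

*Proof.* Let $\tilde r$ be the smallest element of $\mathcal R_{n_u}$ that is at least $\min\{D,r+3y_u\}$, and put $\omega_j=\omega(x_j;a_u,\tilde r)$. Then $|\varphi(x_j)|\le\omega_j$. Since $y_u\ge D/n_u$, we also have $\tilde r\le2(r+3y_u)$. By (11) and (9),
$$\sum_jw_j\omega_j\le\Omega_u(\tilde r+3y_u)\le8n_u\Lambda(2r+10y_u)\le M_u.$$

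Terms of $\xi_u[\varphi]$ with $p_j=1$ vanish. So do those with $p_j=0$, because then $\omega_j=0$. For every other term, (2) gives $w_j\omega_j/p_j\le M_u/k$. The terms are therefore independent, centered and bounded by $M_u/k$. Their total variance is at most
$$\sum_{j:\,0<p_j<1}\frac{w_j^2\omega_j^2}{p_j}\le\frac{M_u^2}{k}.$$
The claim follows from $e^x\le1+x+x^2$ for $|x|\le1$. ∎

We use two kinds of test function. For a radius $r$, take $\varphi_u(x)=\omega(x;\theta^*,r)$. For a point $\theta\in\Theta$ with $r=\|\theta-\theta^*\|>0$, take
$$\varphi_u(x)=\frac1r\big[f(\theta;x)-f(\theta^*;x)-\langle g(a_u;x),\theta-\theta^*\rangle\big].$$
At a good node, both satisfy the hypothesis of Lemma 3, by (11), monotonicity of $\omega$ and (1). Summing the changes made below $v$ gives, respectively,
$$\Omega_v(r)-\Omega_v^0(r)=\sum_{u\prec v}\xi_u[\varphi_u],\qquad\bar\Phi_v(\theta)-\bar\Psi_v(\theta)=r\sum_{u\prec v}\xi_u[\varphi_u].\tag{12}$$
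The second identity is where step 4 of the algorithm is used.

### B.3 Control of all reductions

Fix the data, a node $v$, and a test function of either kind. By (7) and (8),
$$\sum_{u\prec v}M_u^2\le M^2,\qquad\text{where }M=160\,n_v\Lambda(r+y_v)/\sqrt\eta.$$
Expose the reductions in an order that extends $\prec$, and apply Lemma 3 at each. The sum
$$T_v=\sum_{u\prec v}\xi_u[\varphi_u]\,\mathbf 1\{u\text{ is good}\}$$
then satisfies $\mathbb Ee^{tT_v}\le e^{t^2M^2/k}$ for $|t|\le k/M$.

For $\tau\le k$, the choices $t=\pm\sqrt{\tau k}/M$ give $|T_v|\le2M\sqrt{\tau/k}$, except with probability $2e^{-\tau}$. If $k\ge(1280\kappa/\varepsilon)^2\tau/\eta$, this implies
$$|T_v|\le\tfrac\varepsilon4\lambda n_v(r+y_v).\tag{13}$$

To pass from finitely many points to all of $\Theta$, we need a crude Lipschitz bound. By (12), every $\Phi_v-\Psi_v$ is $\Gamma$-Lipschitz, where
$$\Gamma=\sum_u\sum_j2(w_j+w_j')\,G(x_j)$$
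and the outer sum runs over all reductions. Given the data, the weight of each observation is a supermartingale that starts at one. Hence $\mathbb E\Gamma\le4GN\log_2N\le4GN^2$. Put $\delta=(\varepsilon/N)^2$. By Markov's inequality, $\Gamma\le12GN^2/\delta$ except with probability $\delta/3$.

Let $h=\varepsilon\delta G/(24\lambda N^2)$. On this event, every node satisfies
$$h\le y_v/2,\qquad\Gamma h\le\frac{\varepsilon G^2}{2\lambda}\le\tfrac\varepsilon2\lambda n_vy_v^2.$$
Take an $h$-net of $\Theta$ with at most $(1+2D/h)^d\le(193N^4/\varepsilon^3)^d$ points. Take also the radii $D2^{-i}$ for $0\le i\le\lceil\log_2N\rceil$.

Choose $\tau=Cd\log(N/\varepsilon)$, which the assumed bound on $k$ permits. By a union bound, (13) holds for all nodes, net points and chosen radii, except with probability $\delta/3$.

On these two events, we show by induction that every node is good. Suppose that all $u\prec v$ are good, so that the indicators in $T_v$ equal one.

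*Proof of (9).* Let $r'$ be the smallest chosen radius that is at least $\min\{r,D\}$. Then $r'\le2r+y_v$. By (6), (12) and (13),
$$\Omega_v(r)\le\Omega_v(r')\le4n_v\Lambda(r'+y_v)\le8n_v\Lambda(r+y_v).$$

*Proof of (10).* Let $r=\|\theta-\theta^*\|$. The nearest net point lies at a distance $r'\le r+y_v/2$ from $\theta^*$, so $r'(r'+y_v)\le2(r^2+y_v^2)$. By (12) and (13),
$$|\bar\Phi_v(\theta)-\bar\Psi_v(\theta)|\le\tfrac\varepsilon4\lambda n_v\,r'(r'+y_v)+\Gamma h\le\varepsilon\lambda n_v(r^2+y_v^2).$$
This completes the induction. At the top node, (10) is (3).

### B.4 Size and expected error

In every reduction, $\sum_jp_j\le k\log_2(2N)$. A sum of independent Bernoulli variables with mean at most $R/6$ exceeds $R$ with probability at most $2^{-R}$. So, except with probability $\delta/3$, all reduced blocks hold at most $6k\log_2(2N)$ observations. A summary has at most $\log_2(2N)$ blocks, which proves the size bound.

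If the top node is good, then $\|\hat\theta-\theta^*\|\le3Y$ by (11), and $\|\hat\theta_N-\theta^*\|\le2Y$ by (6). Apply (3) at both points and use $\hat\Phi(\hat\theta)\le\hat\Phi(\hat\theta_N)$. This gives
$$F_N(\hat\theta)-F_N(\hat\theta_N)\le15\varepsilon\lambda Y^2.$$

In all cases this difference is at most $DN^{-1}\sum_iG(X_i)$. By Cauchy–Schwarz, the failure event adds at most $DG\sqrt\delta\le4\varepsilon G^2/(\lambda N)$ to its mean. It adds at most $4\delta G^2/\lambda^2$ to the mean-squared error. This proves (4). ∎

### B.5 Finite precision

Round each $p_j$ up to a power of two. Round $g(a;x)$ to a fixed lattice, with error at most $\gamma=G/\sqrt N$, and use $\omega+\gamma$ in place of $\omega$.

The proof is unchanged apart from constants. Monotonicity and (1) persist, and Lemma 3 uses only a lower bound on $p_j$. Section B.3 uses only $\Omega^0(r)\le3n\Lambda(r+z)$, which survives because $\gamma\le\Lambda z$. The bounds on $\mathbb E\Gamma$ and $\sum_jp_j$ at most double.

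The weights are now integers and $b$ lies on the lattice. Given the data, every weight has mean at most one. By Markov's inequality, all weights and all coordinates of the vectors $b$ fit in $O(\log(dN/\varepsilon))$ bits each, except with probability $\delta$. If a summary overflows, we pass a failure flag upward and output a fixed point of $\Theta$. This changes only the constants in (4).

## Appendix C. Proof of Theorem 2

Let $\theta^\circ=\hat\theta_N$ and $\nu^2=\hat\sigma^2$ for the first claim. Let $\theta^\circ=\theta^*$ and $\nu^2=\sigma^2$ for the second. Use the nodes of Appendix B.1. The gradients at $\theta^\circ$ have mean zero and are sampled without replacement or independently. In both cases,
$$\mathbb E\|\nabla\Psi_v(\theta^\circ)\|^2\le n_v\nu^2.$$

Consider a reduction at $v$, and put $\Delta_j=\nabla f(\theta^\circ;x_j)-\nabla f(a_v;x_j)$. The gradient at $\theta^\circ$ changes by
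$$\xi_v=\frac{n_v}{2k}\sum_{\text{pairs }(i,j)}\pm(\Delta_i-\Delta_j),$$
with independent uniform signs. Smooth convex functions satisfy $\|\Delta_j\|^2\le L\langle\Delta_j,\theta^\circ-a_v\rangle$. Since $w_j=n_v/(2k)$ and $\nabla\Phi_v(a_v)=0$,
$$\mathbb E\big[\|\xi_v\|^2\mid\text{past}\big]\le\frac{n_v}k\sum_jw_j\|\Delta_j\|^2\le\frac{n_vL}k\langle\nabla\Phi_v(\theta^\circ),\theta^\circ-a_v\rangle\le\frac\kappa k\|\nabla\Phi_v(\theta^\circ)\|^2.$$
The last step uses that $\Phi_v$ is $n_v\lambda$-strongly convex, because its weights sum to $n_v$. For blocks that are not reduced, set $\xi_v=0$.

We have $\nabla\Phi_v(\theta^\circ)=\nabla\Psi_v(\theta^\circ)+\sum_{u\prec v}\xi_u$. Given the data and their order, the $\xi_u$ are martingale differences. Let $e_v=\sum_{u\preceq v}\mathbb E\|\xi_u\|^2$, with $e=0$ at the leaves. For a node $v$ with children $v'$ and $v''$, orthogonality gives
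$$n_v\nu^2+e_v\le(1+\kappa/k)\big(n_v\nu^2+e_{v'}+e_{v''}\big).$$
By induction, $e_v\le(\beta-1)n_v\nu^2$. Summing over the final blocks,
$$\mathbb E\|\nabla\hat\Phi(\theta^\circ)\|^2\le\mathbb E\|N\nabla F_N(\theta^\circ)\|^2+(\beta-1)N\nu^2.$$
The first term is zero for the first claim and $N\sigma^2$ for the second. Finally, strong convexity gives $\|\hat\theta-\theta^\circ\|\le\|\nabla\hat\Phi(\theta^\circ)\|/(N\lambda)$. ∎

## Appendix D. Proof of Theorem 3

Both lower bounds use the index problem (Kremer et al., 1999), as does the one-round argument of Arjevani and Shamir (2015). Alice holds a uniform $A\in\{0,1\}^K$ and sends one message $M$ to Bob. They share randomness. If Bob can recover any requested bit $A_j$ with probability at least $4/5$, then $M$ has at least $K/4$ bits. Indeed, conditioning on the shared randomness and applying Fano's inequality,
$$H(M)\ge\sum_jI(A_j;M)\ge K\big(1-h_2(1/5)\big)\ge K/4,$$
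where $h_2$ is the binary entropy.

Following an idea of Salehkaleybar et al. (2021), we hide the bits in a window of width $n^{-1/2}$. The new step is to use commutativity to simulate all $m$ machines from only $O(\log^2m)$ messages.

### D.1 The hard distributions

Let $h=1/((s+2)K\sqrt n)$. For $1\le j\le K$ and $0\le i\le s+1$, put
$$t_{j,i}=\big((s+2)(j-1)+i\big)h\in[0,n^{-1/2}].$$
Define a law $Q_A$ for $t=t_{j,i}$ as follows. Choose the cell $j$ uniformly. Then choose $i\equiv A_j\pmod2$ with probability $2^{-s}\binom{s+1}i$.

The even and odd laws of $i$ give the same mean to every polynomial of degree at most $s$, because its $(s+1)$-th finite difference vanishes.

Let $\theta_j=t_{j,1}$ and consider $\mathbb E_{Q_A}(\theta_j-t)_+^s$. The cells before $j$ contribute an amount $c_j$ that does not depend on $A$. The cells after $j$ contribute zero. In cell $j$, only $i=0$ contributes. Hence
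$$\mathbb E_{Q_A}(\theta_j-t)_+^s=c_j+\gamma(1-A_j),\qquad\text{where }\gamma=2^{-s}h^s/K,$$
and $c_j+\gamma\le n^{-1/2}$.

Let $P_{A,j}\in\mathcal P$ have $t\sim Q_A$ and $\mu=\mu_j:=\theta_j+c_j+\gamma/2\in[0,2/\sqrt n]$. Under this law,
$$F_0'(\theta_j)=\gamma\big(\tfrac12-A_j\big).$$
The minimizer lies in $[0,2]$, where $F_0'$ is increasing and $L_s$-Lipschitz with $L_s=1+s2^{s-1}$. So $|\theta^*-\theta_j|\ge\gamma/(2L_s)$, and the sign of $\theta^*-\theta_j$ determines $A_j$.

Suppose that a scheme has mean-squared error at most $\gamma^2/(40L_s^2)$ on $\mathcal P$. By Markov's inequality, the sign of $\hat\theta-\theta_j$ then recovers $A_j$ with probability at least $9/10$ under $P_{A,j}$.

### D.2 Simulation from few messages

**Lemma 4.** *There is a set $\mathcal Y$ of $O(\log m)$ reals such that each $\mathsf N(\alpha,1)$ with $\alpha\in[0,2]$ is within total variation $1/(10m)$ of a mixture of the laws $\mathsf N(y,\frac12)$, $y\in\mathcal Y$.*

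*Proof.* Give $y\in\varsigma\mathbb Z$ a weight proportional to $e^{-(y-\alpha)^2}$. The mixture density at $x$ is proportional to
$$e^{-(x-\alpha)^2/2}\sum_{y\in\varsigma\mathbb Z}e^{-2(y-(x+\alpha)/2)^2}.$$
By Poisson summation, the sum equals $\varsigma^{-1}\sqrt{\pi/2}$ with relative error at most $2\sum_{l\ge1}e^{-\pi^2l^2/(2\varsigma^2)}$. With $\varsigma^{-2}=C\log m$, the mixture is thus within $1/(20m)$ of $\mathsf N(\alpha,1)$. Restricting to $|y|\le C\sqrt{\log m}$ costs at most a further $1/(20m)$ and leaves $O(\log m)$ points. ∎

A machine's values $z_1,\dots,z_n$ are determined by their normalized sum and their residuals from the sample mean. Under $P_{A,j}$, the normalized sum has law $\mathsf N(\sqrt n\mu_j,1)$. The residuals are independent of it, and their law does not depend on $j$.

Define a *data set of type $y$* by drawing the normalized sum from $\mathsf N(y,\frac12)$ instead, keeping the laws of the residuals and the $t$-values. Alice can generate such data sets without knowing $j$.

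For every $y\in\mathcal Y$ and $0\le l\le\log_2m$, Alice generates $2^l$ independent data sets of type $y$. She encodes them and sends their $\oplus$-sum. This takes at most $C_0B\log^2m$ bits in total.

Bob draws $m$ independent types from the mixture of Lemma 4 for $\alpha=\sqrt n\mu_j$. He writes the number of occurrences of each type in binary and adds the corresponding sums. By commutativity and associativity, the result has the law of the aggregate of $m$ independent data sets from that mixture. This law is within total variation $1/10$ of the law of the aggregate under $P_{A,j}$.

Bob therefore recovers $A_j$ with probability at least $4/5$. For $K=\lfloor4C_0B\log^2m\rfloor+1$, this is impossible. The mean-squared error must then exceed $\gamma^2/(40L_s^2)$ for some law in $\mathcal P$. Since
$$\gamma^2=(2s+4)^{-2s}\,n^{-s}K^{-2s-2},$$
the lower bound follows.

For the upper bound, clip $z$ to $[-N,N]$ and round $z$ and $t$ to multiples of $1/N$. This changes $F_0'$, and hence $\theta^*$, by $O_s(1/N)$. Assumptions A–C hold with constants depending only on $s$. Theorem 1 with $\varepsilon=1/16$, together with Appendix B.5, gives the claim. ∎

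## Appendix E. Proof of Proposition 1

We encode bits in separated spherical caps, a device related to the streaming lower bounds of Andoni et al. (2020). Let $K=\kappa-1$. Choose unit vectors $u_1,\dots,u_K$ with pairwise inner products at most $1/2$. Random sign vectors provide these in dimension $d=O(\log\kappa)$. For $\|u\|\le1$, set
$$f(\theta;z,u,t)=\tfrac12\|\theta-z\|^2+\tfrac K2(\langle u,\theta\rangle-t)_+^2.$$
This loss is $1$-strongly convex and has a $\kappa$-Lipschitz gradient.

Let $T=\lceil3\log(20K)\rceil$ and $m=\lfloor K/(8BT)\rfloor$. The bound on $B$ ensures that $m\ge1$. Take a tree with $m$ disjoint subtrees, the machines, that cover the leaves and each have at most $n=\lceil N/m\rceil$ of them. Put $\rho^2=c/(n\log\kappa)$ for a small $c$. Since $n\ge\kappa^2$, we have $\rho\le1/\kappa$.

Under $P_{A,j}$, let $z\sim\mathsf N(\rho u_j,I)$ and $t=\rho/2$. Let $u=A_Ju_J$, where $J$ is an independent uniform index. Setting the gradient to zero shows that
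$$\theta^*=\rho u_j\ \text{ if }A_j=0,\qquad\theta^*=\tfrac34\rho u_j\ \text{ if }A_j=1.$$
In both cases the hinge terms with $J\ne j$ vanish at $\theta^*$. Also $\sigma^2\le d+K\rho^2/16\le d+1$. A scheme with mean-squared error at most $\rho^2/640$ would recover $A_j$ with probability at least $9/10$.

We now simulate such a scheme. For each machine, shared randomness supplies $T$ independent proposals for its entire list of $z$-values, drawn with mean zero. Alice adds $u$-values and sends the machine's summary under each proposal. This takes $mTB\le K/8$ bits.

Let $\ell$ be the likelihood ratio of a proposal under mean $\rho u_j$ against mean zero. Bob accepts the proposal with probability $\frac\ell2\mathbf 1\{\ell\le2\}$. He uses the first accepted proposal of each machine and completes the merges.

Under mean $\rho u_j$, we have $\log\ell\sim\mathsf N(a^2/2,a^2)$ with $a^2\le c/\log\kappa$. For small $c$, the event $\ell>2$ thus has probability at most $1/(20K)$. An accepted proposal is within this total variation distance of the correct law.

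Each proposal is accepted with probability at least $1/3$, so a machine has no accepted proposal with probability at most $1/(20K)$. Over all $m\le K$ machines, the simulation error is at most $1/10$.

Bob would then solve the index problem with $K/8$ bits, which is impossible. So for some $(A,j)$ the mean-squared error exceeds $\rho^2/640\ge c\kappa/(BN\log^2\kappa)$. ∎

## Appendix F. Proof of Lemma 2

We use a standard consequence of symmetrization and chaining (van der Vaart and Wellner, 1996, Lemma 2.3.6 and Corollary 2.2.5). Let $Z_l$ be independent processes on a subset of the unit ball of $\mathbb R^d$ that contains the origin. Suppose that $Z_l(0)=0$ and that $Z_l$ is $G_l$-Lipschitz, with $G_l$ random. Then
$$\mathbb E\sup_u\Big|\sum_l\big(Z_l(u)-\mathbb EZ_l(u)\big)\Big|^4\le Cd^2\,\mathbb E\Big(\sum_lG_l^2\Big)^2.\tag{14}$$
The same bound holds for a centered sum of independent scalars with $|Z_l|\le2G_l$.

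Let $G_l$ be the sum of $G(X_i)$ over the chosen observations in group $l$, and put $\nu=G\sqrt{qn}$. Then $\sum_l\mathbb EG_l^2\le\nu^2$. Define $r_0=32\sqrt d\,\nu/(n\lambda)$ and $r_i=2^ir_0$. Let
$$\zeta_i=\max\Big\{\frac1{r_i}\sup_{\theta\in\Theta\cap B(\theta^*,r_i)}|\bar\Psi(\theta)-n\bar F_0(\theta)|,\ \ |\Omega^0(r_i)-\mathbb E\Omega^0(r_i)|\Big\},$$
and put $W=\sup_{i\ge0}(\zeta_i-2^i\sqrt d\,\nu)_+$.

**Control of $W$.** Before centering, group $l$ contributes at most $2G_l$ in absolute value to either expression. Split each contribution according to whether $G_l>\nu$.

The large parts contribute at most $R+\mathbb ER$ to every $\zeta_i$, where $R=2\sum_lG_l\mathbf 1\{G_l>\nu\}$. We have $\mathbb ER\le2\nu$ and $\operatorname{Var}R\le4\nu^2$.

Let $\zeta_i'$ be the contribution of the small parts. Since $\mathbb E\big(\sum_lG_l^2\mathbf 1\{G_l\le\nu\}\big)^2\le2\nu^4$, inequality (14) gives $\mathbb E(\zeta_i')^4\le Cd^2\nu^4$. Using $(x-t)_+^2\le x^4/t^2$, we obtain
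$$\mathbb EW^2\le2\,\mathbb E(R+\mathbb ER)^2+2\sum_{i\ge0}\frac{\mathbb E(\zeta_i')^4}{4^id\nu^2}\le Cd\nu^2.$$

**The bounds (6).** Put $w=W/(n\lambda)$ and $z=r_0+3w$. The stated bounds on $z$ and $\mathbb E[nz^2]$ follow. By the definition of $W$, we have $\zeta_i\le n\lambda(w+r_i/32)$ for every $i$.

Given $r$, choose the smallest $r_i\ge r$, so that $r_i\le\max\{2r,r_0\}$. If $\|\theta-\theta^*\|=r$, then
$$|\bar\Psi(\theta)-n\bar F_0(\theta)|\le n\lambda\Big(r_iw+\frac{r_i^2}{32}\Big)\le n\lambda\Big(\frac{r_i^2}{16}+8w^2\Big)\le n\lambda\Big(\frac{r^2}4+z^2\Big).$$
Assumption B now gives the first bound. For the second, Assumption C and $\lambda\le\Lambda$ give
$$\Omega^0(r)\le n\Lambda r_i+\zeta_i\le n\Lambda\big(\tfrac{33}{32}(2r+r_0)+w\big)\le n\Lambda(3r+2z).$$
∎

## References

- P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei and K. Yi. Mergeable summaries. *ACM Trans. Database Syst.*, 2013.
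- A. Andoni, C. Burns, Y. Li, S. Mahabadi and D. Woodruff. Streaming complexity of SVMs. *APPROX/RANDOM*, 2020.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- J. Bentley and J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- X. Chen, W. Liu and Y. Zhang. Quantile regression under memory constraint. *Ann. Statist.*, 2019.
- F. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- S. Har-Peled and S. Mazumdar. On coresets for $k$-means and $k$-median clustering. *STOC*, 2004.
- J. Huang, R. Huang, W. Liu, N. Freris and H. Ding. A novel sequential coreset method for gradient descent algorithms. *ICML*, 2021.
- M. Izbicki and C. Shelton. Distributed learning of non-convex linear models with one round of communication. *ECML PKDD*, 2019.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
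- M. Jordan, J. Lee and Y. Yang. Communication-efficient distributed statistical inference. *JASA*, 2019.
- M. Kamp, M. Boley, O. Missura and T. Gärtner. Effective parallelisation for machine learning. *NeurIPS*, 2017.
- I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
- M. Langberg and L. Schulman. Universal $\varepsilon$-approximators for integrals. *SODA*, 2010.
- J. I. Munro and M. Paterson. Selection and sorting with limited storage. *Theoret. Comput. Sci.*, 1980.
- W. Niemiro. Asymptotics for $M$-estimators defined by convex minimization. *Ann. Statist.*, 1992.
- B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
- S. Portnoy and R. Koenker. The Gaussian hare and the Laplacian tortoise. *Statist. Sci.*, 1997.
- J. Rosenblatt and B. Nadler. On the optimality of averaging in distributed statistical learning. *Inf. Inference*, 2016.
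- S. Salehkaleybar, A. Sharifnassab and S. J. Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. *JMLR*, 2021.
- O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- P. Tepavčević, D. Jakovetić and M. Savić. One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700, 2026.
- A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- S. Volgushev, S.-K. Chao and G. Cheng. Distributed inference for quantile regression processes. *Ann. Statist.*, 2019.
- Y. Zhang, J. Duchi and M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.
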